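Claude

*Autonomous unpublished manuscript*

MSC2020: 90C30, 90C53, 65K05

# A SHARP THRESHOLD FOR THE SWITCHING TEST OF A HYBRID CONJUGATE GRADIENT ALGORITHM WITH EXACT LINE SEARCHES

The hybrid algorithm of Hafaidia, Guebbai, Al-Baali and Ghiat takes an exactly conjugate direction if $\|g_{k+1}\|^2\ge\sigma|g_k^\top g_{k+1}|+\hat\sigma$, and a fallback direction otherwise. We determine the values $\sigma\in(0,1)$ for which this test guarantees $\liminf\|g_k\|=0$ on all problems with a bounded level set and a Lipschitz gradient. Suppose that every step minimizes the objective globally along the search ray. With the Dai–Yuan or steepest descent fallback, the guarantee holds if and only if $\sigma\ge1/\sqrt2$. With the Hager–Zhang or nonnegative Polak–Ribière–Polyak fallback, it holds for no $\sigma$.

More generally, under the same line search, the Polak–Ribière–Polyak parameter clipped to $[-\mu_-\beta_k^{FR},\mu_+\beta_k^{FR}]$, with $\mu_-\ge0$ and $\mu_+\ge1$, gives global convergence if and only if $\mu_-\mu_+\le1$. If only the strong Wolfe conditions are imposed, the hybrid algorithm can fail for every $\sigma<1$ and every fallback. All the counterexamples are coercive polynomials in five variables.

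*Keywords:* unconstrained optimization, hybrid conjugate gradient methods, restart test, exact line search, global convergence.

## Introduction

Conjugate gradient methods minimize a smooth function $f\colon\mathbb R^n\to\mathbb R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{0.1}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^\top d_k,\qquad |g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|,\qquad 0<\delta<\sigma<1.\tag{0.2}$$

By the *exact line search* we always mean

$$\alpha_k\in\operatorname*{arg\,min}_{\alpha\ge0}f(x_k+\alpha d_k).\tag{0.3}$$

The parameters that concern us, introduced in [2–6], are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^\top y_k}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^\top y_k},$$

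$$\beta_k^{HZ}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k}-2\|y_k\|^2\frac{d_k^\top g_{k+1}}{(d_k^\top y_k)^2},$$

together with $\beta_k^{PRP+}=\max(\beta_k^{PRP},0)$.

Hafaidia, Guebbai, Al-Baali and Ghiat [1] combine the DY and HZ directions so that the conjugacy and sufficient descent conditions both hold. They use the combination when

$$\|g_{k+1}\|^2\ge\sigma|g_k^\top g_{k+1}|+\hat\sigma,\tag{0.4}$$

and otherwise fall back on HZ, DY, PRP+ or steepest descent. Condition (0.4) resembles the restart test of Powell [7], but its threshold $1/\sigma$ exceeds one. It therefore admits both negative parameters and parameters larger than $\beta_k^{FR}$. We ask how large $\sigma$ must be for this test to secure global convergence.

The classical theory does not cover this situation. Gilbert and Nocedal [8], extending [9, 10], proved convergence in two separate cases:

- $|\beta_k|\le\beta_k^{FR}$, under (0.2) with $\sigma<1/2$;
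- $\beta_k=\beta_k^{PRP+}$, under the Wolfe and sufficient descent conditions.

Powell [11] showed that PRP itself can cycle. His examples also rule out replacing the first bound by an arbitrary multiple of $\beta_k^{FR}$ [8]. Dai et al. [12] showed that the sign restriction in the second case cannot be relaxed. Further counterexamples, mainly for the BFGS method, are given in [13–17]. They include a polynomial example [15] and an example for all Wolfe constants [17], both with unbounded level sets.

Theorem 1 of [1] and the remark following it assert convergence for all $\sigma$. The proof takes $\alpha_k\|d_k\|\to0$ as a consequence of the first Wolfe condition. This does not follow, and we show that the assertion is false for every choice of the constants.

Under (0.3), however, there is a positive answer with a sharp constant. Assume a bounded level set and a Lipschitz gradient. We prove convergence for every $\beta_k$ that lies in the convex hull of $0$, $\beta_k^{FR}$, $\beta_k^{PRP}$ and satisfies

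$$-\mu_-\beta_k^{FR}\le\beta_k\le\mu_+\beta_k^{FR},\qquad \mu_+\ge1,\quad \mu_-\mu_+\le1.$$

For this line search and these parameters, the two cases of [8] become the ends $(\mu_-,\mu_+)=(1,1)$ and $(0,\infty)$ of a hyperbola. Beyond the hyperbola convergence can fail. The test (0.4) corresponds to $\mu_\pm=1/\sigma\pm1$, which gives the threshold $\sigma=1/\sqrt2$. We know of no earlier convergence result for general nonconvex functions in the intermediate range.

Section 1 puts the algorithm in a convenient form. Section 2 proves convergence. Section 3 constructs the counterexamples and classifies the four variants, and Section 4 contains final remarks.

## § 1. The hybrid algorithm with stationary steps

The combined direction of [1, (1.13)–(1.16)] is

$$d_{k+1}=\frac{c\|g_{k+1}\|^2}{\Delta_k}\Big(-(d_k^\top y_k)g_{k+1}+(g_{k+1}^\top y_k)d_k\Big),\tag{1.1}$$

where

$$\Delta_k=\|g_{k+1}\|^2d_k^\top y_k-(d_k^\top g_{k+1})(y_k^\top g_{k+1}).$$

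The constant $c>0$ only scales the direction. The rule proposed for it in [1] gives $c=1$ when $g_{k+1}^\top d_k=0$. All steps in this paper have that property, so we take $c=1$.

**Algorithm 1.**

*Step 1.* Choose $x_1$, $\sigma\in(0,1)$, $\hat\sigma\ge0$ and a fallback among $\beta^{HZ}$, $\beta^{DY}$, $\beta^{PRP+}$ and $0$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Find $\alpha_k>0$ by a line search and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* If (0.4) holds, use (1.1). Otherwise use (0.1) with the fallback parameter.

*Step 5.* Increase $k$ by one and return to Step 2.

In [1], Step 3 uses (0.2). We consider both (0.2) and (0.3); note that (0.3) need not imply the first inequality in (0.2). Define

$$q_k=\frac{g_k^\top g_{k+1}}{\|g_{k+1}\|^2},\qquad r_k=\frac{\beta_k}{\beta_k^{FR}}.$$

Thus PRP is the choice $r_k=1-q_k$.

**Lemma 1.** *Suppose that $g_{k+1}^\top d_k=0$ for all $k$. Then Algorithm 1 has the form (0.1), and $g_k^\top d_k=-\|g_k\|^2$. If (0.4) holds, then $r_k=1-q_k$ and $|q_k|\le1/\sigma$. Otherwise $r_k$ equals $1-q_k$, $1$, $\max(1-q_k,0)$ or $0$ for the HZ, DY, PRP+ and zero fallbacks, respectively.*

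P r o o f. If $g_k^\top d_k=-\|g_k\|^2$, then $d_k^\top y_k=\|g_k\|^2$ and $\Delta_k=\|g_{k+1}\|^2\|g_k\|^2$. So (1.1) and HZ reduce to PRP, while DY reduces to FR. In each case $g_{k+1}^\top d_{k+1}=-\|g_{k+1}\|^2$, which completes the induction. The bound on $q_k$ follows directly from (0.4). □

All four variants therefore satisfy

$$\min(0,1-q_k)\le r_k\le\max(1,1-q_k).\tag{1.2}$$

This says that $\beta_k$ lies in the convex hull of $0$, $\beta_k^{FR}$ and $\beta_k^{PRP}$.

## § 2. Global convergence result

We make the usual assumptions on $f\in C^1(\mathbb R^n)$.

**H1.** The set $S=\{x: f(x)\le f(x_1)\}$ is bounded.

**H2.** On some neighbourhood of $S$, the gradient is Lipschitz continuous with constant $L>0$.

Since $S$ is compact, there are $R,\Gamma,\varrho>0$ such that every $x\in S$ satisfies $\|x\|\le R$, $\|\nabla f(x)\|\le\Gamma$ and

$$f(x+p)\le f(x)+\nabla f(x)^\top p+\tfrac L2\|p\|^2\qquad\text{for }\|p\|\le\varrho.\tag{2.1}$$

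For the iteration (0.1), (0.3) we have $g_{k+1}^\top d_k=0$ and $g_k^\top d_k=-\|g_k\|^2$. Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\alpha_k\|d_k\|\le2R,\qquad a_k=-g_k^\top u_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad D_k=\frac1{a_k}.$$

Then $\alpha_k\|g_k\|^2=\ell_ka_k$. Let $\chi_k=1$ if $r_k<0$, and $\chi_k=0$ otherwise.

The first lemma collects standard facts: the condition of Zoutendijk [18], and the slow turning of the directions observed in [8].

**Lemma 2.** *Let **H1** and **H2** hold, and let (0.1), (0.3) generate an infinite sequence with $\|g_k\|\ge\gamma>0$. Then $\sum a_k^2<\infty$, $|r_k|D_k\to\infty$, and*

$$D_{k+1}\le|r_k|D_k+\frac{a_{k+1}}{\gamma^2},\qquad \|u_{k+1}-u_k\|\le\frac{2a_{k+1}}{\gamma}+2\chi_k.\tag{2.2}$$

P r o o f. Let $\lambda=\min(1/L,\varrho/\Gamma)$. Comparing $x_{k+1}$ with $x_k+\lambda a_ku_k$ and using (2.1) gives $f_k-f_{k+1}\ge\lambda a_k^2/2$. Hence $\sum a_k^2<\infty$ and $D_k\to\infty$.

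Since $g_{k+1}\perp d_k$,

$$D_{k+1}^2=r_k^2D_k^2+\|g_{k+1}\|^{-2}.$$

It follows that $|r_k|D_k\to\infty$ and $D_{k+1}-|r_k|D_k\le\|g_{k+1}\|^{-2}/D_{k+1}$. The latter gives the first inequality in (2.2).

If $r_k\ge0$, then $u_{k+1}^\top u_k=(1-a_{k+1}^2/\|g_{k+1}\|^2)^{1/2}$, so $\|u_{k+1}-u_k\|^2\le2a_{k+1}^2/\gamma^2$. If $r_k<0$, the second inequality is trivial. □

The next lemma uses the fact that the minimization in (0.3) is global. After a nonnegative parameter, $\beta_k^{PRP}$ cannot exceed $\beta_k^{FR}$ by much. A negative parameter forces a decrease of order $a_k$, rather than $a_k^2$.

**Lemma 3.** *Assume the hypotheses of Lemma 2 and (1.2). For all large $k$:*

(i) *if $r_{k-1}\ge0$, then $r_k\le1+\dfrac{L}{2\gamma^2}\,\ell_ka_k$;*

(ii) *if $r_k<0$, then $f_k-f_{k+2}\ge\dfrac{\gamma}{2L}\,a_k$.*

P r o o f. (i) The point

$$x'=x_{k+1}+\alpha_kg_k=x_{k-1}+(\alpha_{k-1}+\alpha_k\beta_{k-1})d_{k-1}$$

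lies on the previous search ray. Hence $f(x')\ge f_k\ge f_{k+1}$.

Also $\alpha_k\|g_k\|\le2Ra_k/\gamma\to0$. For large $k$ we may therefore apply (2.1) at $x_{k+1}$, and obtain

$$0\le\alpha_kg_{k+1}^\top g_k+\tfrac L2\alpha_k^2\|g_k\|^2.$$

Thus $-q_k\le L\ell_ka_k/(2\gamma^2)$, and (1.2) gives the claim.

(ii) By (1.2), $q_k>1$ and

$$|r_k|\le q_k-1=\frac{|g_{k+1}^\top y_k|}{\|g_{k+1}\|^2}\le\frac{L\ell_k}{\gamma}.$$

Let $t=\alpha_k/|\beta_k|$. Then

$$t\|g_{k+1}\|^2=\frac{\ell_k}{|r_k|D_k}\ge\frac{\gamma a_k}{L}.$$

The equality and Lemma 2 show that $t\to0$ along these indices. So for large $k$ we have $Lt\le1$ and $t\|g_{k+1}\|\le\varrho$.

The new search ray contains the point $x_{k+1}+td_{k+1}=x_k-tg_{k+1}$. Applying (2.1) at $x_k$ and using $q_k>1$, we get

$$f_{k+2}\le f_k-tq_k\|g_{k+1}\|^2+\tfrac L2t^2\|g_{k+1}\|^2\le f_k-\tfrac12t\|g_{k+1}\|^2\le f_k-\frac{\gamma a_k}{2L}.\qquad\square$$

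**Theorem 1.** *Let **H1** and **H2** hold. Let $\mu_-\ge0$ and $1\le\mu_+\le\infty$ satisfy $\mu_-\mu_+\le1$, where $0\cdot\infty=0$. Consider (0.1) with the exact line search (0.3), and with any parameters satisfying (1.2) and*

$$-\mu_-\le r_k\le\mu_+.\tag{2.3}$$

*Then either some $g_k$ vanishes or $\liminf_{k\to\infty}\|g_k\|=0$.*

P r o o f. Otherwise $\|g_k\|\ge\gamma>0$ for all $k$. Let Lemma 3 hold for $k\ge k_0\ge2$, and let $C$ denote constants independent of $k$. Put

$$w_k=a_k+\chi_k,\qquad W_k=1+\sum_{j=1}^kw_j.$$

Lemmas 2 and 3(ii) give

$$\sum_kw_ka_k<\infty.\tag{2.4}$$

We first bound the length of the path. Summation by parts and (2.2) yield

$$\sum_{j=k_0}^{k-1}\ell_j=\sum_{j=k_0}^{k-1}u_j^\top(x_{j+1}-x_j)\le2R+R\sum_{j=k_0}^{k-2}\|u_{j+1}-u_j\|\le CW_k.\tag{2.5}$$

Next define $\Phi_k=\mu_+D_k$ if $r_{k-1}<0$, and $\Phi_k=D_k$ otherwise. If $\mu_+=\infty$, the first case does not occur. In all cases $D_k\le\Phi_k$. For $k\ge k_0$ we apply (2.2) in three cases.

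- If $r_k<0$, then $\Phi_{k+1}\le\mu_+\mu_-D_k+Ca_{k+1}\le\Phi_k+Ca_{k+1}$.
- If $r_k\ge0>r_{k-1}$, then $\Phi_{k+1}\le\mu_+D_k+Ca_{k+1}=\Phi_k+Ca_{k+1}$.
- If $r_k\ge0$ and $r_{k-1}\ge0$, then Lemma 3(i) gives $\Phi_{k+1}\le\Phi_k+C\ell_k+Ca_{k+1}$.

Summing and using (2.5), we obtain $D_k\le CW_k$, that is, $1/W_k\le Ca_k$. Now (2.4) implies $\sum w_k/W_k<\infty$.

Since $W_{k-1}/W_k=1-w_k/W_k\in(0,1)$, the product of these ratios has a positive limit. Hence $W_k$ is bounded, and so is $D_k$. This contradicts $a_k\to0$. □

In particular, the case $(\mu_-,\mu_+)=(0,\infty)$ allows arbitrary switching between FR and PRP+ under (0.3).

## § 3. Examples of nonconvergence

As in [11, 13], our iterates approach finitely many points of one line, with limiting gradients perpendicular to that line. The additional task is to prescribe the ratios $r_k$ and to control all local minima on each ray. We first reduce this task to finitely many inequalities.

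Take $T$-periodic sequences $p_k\in\mathbb R$ and $G_k\in\mathbb R^4\setminus\{0\}$, $k\in\mathbb Z$, with $p_0,\dots,p_{T-1}$ distinct. Put

$$Q_{il}=\frac{G_i^\top G_l}{\|G_l\|^2},\qquad \bar r_k=1-Q_{k,k+1},\qquad b_0=-1,\qquad b_{k+1}=b_k/\bar r_k.$$

We call these data a *cycle* if all $\bar r_k\ne0$ and

$$b_k(p_{k+1}-p_k)<0\ \ \text{for all }k,\qquad 0<b_T/b_0<1,\qquad \bar r_{-1}>0.$$

Define

$$H_k(i)=\sum_{l>k}b_lQ_{il}(p_l-p_i),\qquad F_k=H_k(k)=H_{k-1}(k).$$

The series converge geometrically, and

$$H_k(i)-H_{k-1}(i)=b_kQ_{ik}(p_i-p_k).\tag{3.1}$$

Up to scale, $b_k$ will be the slope of $f$ at $x_k$ along the $k$th search line. Likewise $H_k(i)$ will be the value of the local minimum near $p_i$ on that line. We consider two conditions, each required for all $k$.

**(A)** $F_k-F_{k+1}>\delta\,|b_k(p_{k+1}-p_k)|$.

**(G)** $H_k(i)>F_{k+1}$ whenever $b_k(p_i-p_k)<0$ and $p_i\ne p_{k+1}$.

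**Lemma 4.** *Let a cycle satisfy (A) for some $\delta\in(0,1)$, and let $\varepsilon>0$. There are a coercive polynomial of degree $2T$ in five variables and an infinite PRP run on it, starting with steepest descent, such that:*

- *$\inf\|g_k\|>0$;*
- *every step ends at a local minimizer on its ray and satisfies the first inequality in (0.2);*
- *the first ratio $r_k$ equals $1$, and every later ratio is within $\varepsilon$ of one of the $\bar r_k$.*

*If (G) also holds, every step ends at the unique global minimizer on its ray.*

P r o o f. We number the run from $k=-1$.

*The polynomial.* Let $\omega(\xi)=\prod_{i=0}^{T-1}(\xi-p_i)$. Since $p_{-1}<p_0$, there is a nearest zero of $\omega$ to the left of $p_0$. Let $\xi_*$ be the zero of $\omega'$ between that zero and $p_0$. Choose a vector polynomial $G$ of degree at most $T$ with $G(p_i)=G_i$ and $G(\xi_*)=0$. For $w\in\mathbb R^4$ with $\|w\|\le1$, set

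$$f(\xi,z)=\omega(\xi)^2+\big(G(\xi)+\omega(\xi)w\big)^\top z+\|z\|^{2T},\qquad (\xi,z)\in\mathbb R\times\mathbb R^4.$$

Its leading form is $\xi^{2T}+\|z\|^{2T}$, so it is coercive. All estimates below are uniform in $w$.

Describe a line near the $\xi$-axis by an affine map $z=Z(\xi)$. Let $v=(1,Z')$ be its direction, and put $\|Z\|=\|Z(0)\|+\|Z'\|$.

The derivative of $\omega^2$ has $2T-1$ simple real zeros. Hence, for small $Z$, the restriction of $f$ to the line has exactly $T$ local minimizers $X_i(Z)$. They depend smoothly on $(Z,w)$ and satisfy

$$X_i=(p_i,0)+O(\|Z\|),\qquad \nabla f(X_i)=(0,G_i)+O(\|Z\|),\qquad f(X_i)=G_i^\top Z(p_i)+O(\|Z\|^2).\tag{3.2}$$

*The first step.* Given a small line $Z_{-1}$ and a small $\tau>0$, we choose $x_{-1}$ on this line and choose $w$ so that

$$\nabla f(x_{-1})=-\tau v_{-1}/\|v_{-1}\|^2.$$

This is possible by the implicit function theorem. Indeed, the map $(\xi,w)\mapsto\big((\omega^2)'(\xi),\,G(\xi)+\omega(\xi)w\big)$ vanishes at $(\xi_*,0)$. Its Jacobian there is block triangular, with nonsingular diagonal blocks $(\omega^2)''(\xi_*)$ and $\omega(\xi_*)I$. The solution depends continuously on $Z_{-1}$, and $d_{-1}=-g_{-1}$ points along the line to the right.

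*The recursion.* Given the line $Z_k$ through $x_k$ in the direction $d_k$, put $x_{k+1}=X_{k+1}(Z_k)$ and define $d_{k+1}$ by PRP. Let $B_k=g_k^\top v_k$, so that $B_{-1}=-\tau$ and $d_k=-\|g_k\|^2v_k/B_k$. Write $g_{k+1}=(g^\xi,g^z)$. Comparing components in (0.1) gives

$$\frac1{B_{k+1}}=\frac{r_k}{B_k}+\frac{g^\xi}{\|g_{k+1}\|^2},\qquad Z'_{k+1}-Z'_k=B_{k+1}\frac{g^z-g^\xi Z'_k}{\|g_{k+1}\|^2}.$$

Here $r_{-1}=1$, because $g_0\perp g_{-1}$. The lines $Z_k$ and $Z_{k+1}$ meet at $x_{k+1}$. So, as long as the lines and slopes are small, (3.2) gives for $k\ge0$

$$r_k=\bar r_k+O(\|Z_{k-1}\|+\|Z_k\|),\qquad B_{k+1}=\frac{B_k}{\bar r_k}\big(1+O(\|Z_{k-1}\|+\|Z_k\|)\big),\tag{3.3}$$

$$Z_k-Z_{k-1}=B_k\left(\frac{G_k}{\|G_k\|^2}(\xi-p_k)+O(\|Z_{k-1}\|)\right).\tag{3.4}$$

The last error term is measured in the norm of affine maps. Also $B_0=-\tau(1+O(\|Z_{-1}\|))$.

Fix a neighbourhood of zero in which (3.3) makes $|B_k|$ contract over every period by a fixed factor less than one. While the lines and slopes remain there, $\sum|B_k|=O(\tau)$. Then (3.4) gives $\|Z_k-Z_{-1}\|\le K\tau$, with $K$ independent of $\tau$ and $Z_{-1}$.

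By induction, if $\tau$ is small and $\|Z_{-1}\|\le K\tau$, the recursion never leaves this neighbourhood. The lines converge, uniformly in $Z_{-1}$, to a limit $Z_\infty$. Hence the map $Z_{-1}\mapsto Z_{-1}-Z_\infty$ is continuous and sends the ball $\|Z_{-1}\|\le K\tau$ into itself. Brouwer's theorem provides $Z_{-1}$ with $Z_\infty=0$. We fix this line and the corresponding $w$.

*The line searches.* Summing (3.4) now gives $\|Z_{k-1}\|=O(|B_k|)$. By (3.3), $B_l/b_l=(B_k/b_k)(1+O(|B_k|))$ uniformly for $l\ge k\ge0$, and these quotients are positive. Summing (3.4) again and using (3.2), we obtain, for $k\ge0$,

$$f_k=\frac{B_k}{b_k}F_k+O(B_k^2),\qquad f(X_i(Z_k))=\frac{B_k}{b_k}H_k(i)+O(B_k^2),$$

$$g_k^\top(x_{k+1}-x_k)=B_k(p_{k+1}-p_k)+O(B_k^2).$$

The last expression is negative, so $\alpha_k>0$. The numbers $H_k(i)/b_k$ are periodic in $k$, and $B_k=O(\tau)$. For small $\tau$, therefore, (A) gives the first inequality in (0.2) for all $k\ge0$.

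The local minimizers on the $k$th ray are the $X_i(Z_k)$ with $b_k(p_i-p_k)<0$, and possibly $X_k(Z_k)$. Conditions (A) and (G) together make $x_{k+1}$ strictly the lowest of them.

It remains to check the first step. As $\tau\to0$, we have $f_{-1}\to\omega(\xi_*)^2>0$, while $f_0$ and $g_{-1}^\top(x_0-x_{-1})$ tend to zero. So the decrease condition holds. The first ray meets only minimizers with $p_i\ge p_0>p_{-1}$, and their values are $\tau H_{-1}(i)+O(\tau^2)$. Thus (G) covers this ray too.

Finally, $g_k=(0,G_k)+O(\tau)$ and $r_k=\bar r_k+O(\tau)$ for $k\ge0$. □

Both examples come from one symmetric family. Fix $m\ge2$ and $0<\kappa<1$, and put $P=m+1$ and $T=2P$. Let $E,E'\in\mathbb R^2$ be unit vectors with $E^\top E'=-\kappa$. Let $U$ be the orthogonal involution of $\mathbb R^2\times\mathbb R\times\mathbb R$ that exchanges $E$ with $E'$ and exchanges the last two coordinates. For $s>0$ and nonzero $\lambda_j$, set

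$$p_0=1,\qquad G_0=(E,0,0),\qquad G_j=(V_j,\lambda_j/\sqrt s,0)\quad(1\le j\le m),$$

$$p_{k+P}=-p_k,\qquad G_{k+P}=UG_k.$$

We use $\pi_j=V_j^\top E$ and $\pi_j'=V_j^\top E'$ as free coordinates of $V_j\in\mathbb R^2$.

All the $Q_{il}$ extend smoothly to $s=0$, and $Q_{i+P,l+P}=Q_{il}$. At $s=0$, for $1\le i,j\le m$,

$$Q_{0P}=-\kappa,\quad Q_{j0}=\pi_j,\quad Q_{jP}=\pi_j',\quad Q_{ij}=\lambda_i/\lambda_j,\quad Q_{0j}=Q_{0,j+P}=Q_{i,j+P}=0.\tag{3.5}$$

In particular, at $s=0$ we have $\bar r_0=1$, $\bar r_j=1-\lambda_j/\lambda_{j+1}$ for $1\le j<m$, and $\bar r_m=1-\pi_m'$.

**Lemma 5.** *Suppose that $\bar r_0\cdots\bar r_m=-1/\theta$ with $0<\theta<1$. Then $b_{k+P}=-\theta b_k$ and $H_{k+P}(i+P)=\theta H_k(i)$. At $s=0$,*

$$F_0=\frac{2\kappa\theta}{1-\theta^2},\qquad F_j=A_j+\frac{\theta^2(p_j-1)\pi_j-\theta(p_j+1)\pi'_j}{1-\theta^2}\quad(1\le j\le m),\tag{3.6}$$

*where $A_j$ depends only on the $p_i$, the $\lambda_i$ and $\pi_m'$.*

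P r o o f. The first two identities follow from the symmetry. By (3.5), only $l=P,3P,\dots$ contribute to $F_0$. In $F_j$, the terms $l=P,3P,\dots$ give the multiple of $\pi'_j$, and the terms $l=2P,4P,\dots$ give the multiple of $\pi_j$. The remaining terms form $A_j$. □

By symmetry, it suffices to check (A) and (G) for $0\le k\le m$. Since $p_j\neq\pm1$, formula (3.6) lets us prescribe each $F_j$ independently.

**Theorem 2.** *Let $\mu_->0$, $\mu_+\ge1$ and $\mu_-\mu_+>1$. There are a coercive polynomial of degree $16$ in five variables and a starting point for which PRP with the line search (0.3) satisfies (2.3) at every iteration, while $\inf\|g_k\|>0$. All the line minimizers are unique, and (0.2) holds for all sufficiently small $\delta>0$.*

P r o o f. Choose $\nu_\pm\in(0,\mu_\pm)$ with $\nu_+\ne1$, and $\zeta\in(0,1)$, such that $\nu_-\nu_+(1-\zeta)>1$. Take $m=3$, $\kappa=1/2$ and

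$$(p_0,p_1,p_2,p_3)=(1,\,2,\,2+h,\,-\tfrac12),\qquad(\lambda_1,\lambda_2,\lambda_3)=\Big(1+\nu_-,\,1,\,\frac1{1-\nu_+}\Big),\qquad\pi_3'=\zeta,$$

where $h>0$ is fixed below.

We first work at $s=0$. There

$$(\bar r_0,\bar r_1,\bar r_2,\bar r_3)=(1,-\nu_-,\nu_+,1-\zeta),\qquad (b_0,b_1,b_2,b_3)=\Big(-1,-1,\frac1{\nu_-},\frac1{\nu_-\nu_+}\Big).$$

So the sign conditions of a cycle hold, and $\theta=1/(\nu_-\nu_+(1-\zeta))<1$.

Let $F_0^*>0$ be the value of $F_0$ in (3.6), so that $F_4=\theta F_0^*$. Fix $\pi_1=\pi_2=F_0^*$. Put $F_1^*=(1+\theta)F_0^*/2$, and choose $h$ so small that

$$F_1^*-(1+1/\nu_-)h>\theta F_0^*.$$

Put $F_2^*=F_1^*-h/(2+2\nu_-)$. By (3.6), we can choose $\pi_1',\pi_2',\pi_3$ so that

$$F_1=F_1^*,\qquad F_2=F_2^*,\qquad F_3=F_4.$$

Then $F_0>F_1>F_2>F_3$.

Condition (G) concerns $i=2$ when $k=0$, and no index when $k=1$. It concerns $i=0,1,4,5,6,7$ when $k=2$, and $i=5,6$ when $k=3$. From (3.1), (3.5) and Lemma 5,

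$$\begin{aligned}
H_0(2)&=F_2+h/(1+\nu_-)>F_1,\\
H_2(0)&=F_0>F_3,\\
H_2(1)&=F_1-(1+1/\nu_-)h>F_3,\\
H_2(7)&=H_0(7)=F_{-1}+\zeta/2=F_3/\theta+\zeta/2>F_3,\\
H_2(j+4)&=H_3(j+4)=\theta\big(H_0(j)+\pi_j(p_j-1)\big)>\theta F_0=F_3=F_4\qquad(j=1,2).
\end{aligned}$$

The last line uses $H_0(j)\ge F_1>0$ and $p_j\ge2$. These strict inequalities persist under small perturbations.

Only the inequalities $F_4<F_3<H_2(4)$ remain, and at $s=0$ they are equalities. For every $s$, (3.1) gives

$$H_2(4)=F_4+\tfrac12b_3Q_{43}.$$

For $s>0$ we have $Q_{43}=\zeta/\|G_3\|^2>0$. Consider the equations

$$F_1=F_1^*,\qquad F_2=F_2^*,\qquad F_3-F_4-\tfrac14b_3Q_{43}=0$$

in the unknowns $\pi_1',\pi_2',\pi_3$. They are smooth in $s$, and we have just solved them at $s=0$. By (3.6), their Jacobian there is diagonal and nonsingular. So they have a nearby solution for small $s>0$.

For that solution $F_4<F_3<H_2(4)$. We thus have a cycle of period $8$ satisfying (G) and $F_k>F_{k+1}$. By periodicity, (A) holds for small $\delta$.

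Finally, $\bar r_0=1-\pi_1/\|G_1\|^2<1$ for $s>0$, so every $\bar r_k$ lies in $(-\mu_-,\mu_+)$. Lemma 4 completes the proof. □

Theorems 1 and 2 settle the clipped rule

$$\beta_k=\max\big(-\mu_-\beta_k^{FR},\ \min(\beta_k^{PRP},\mu_+\beta_k^{FR})\big),\qquad\mu_-\ge0,\quad\mu_+\ge1.$$

With the line search (0.3), it converges on all problems satisfying **H1** and **H2** if and only if $\mu_-\mu_+\le1$.

The next result shows that local line minimization is not enough for Theorem 1 when $\mu_->0$ and $\mu_+>1$.

**Theorem 3.** *Let $\mu_->0$, $\mu_+>1$ and $0<\delta<\sigma<1$. There are a coercive polynomial in five variables and a PRP run on it that satisfies (2.3) and has $\inf\|g_k\|>0$. Every step ends at a local minimizer on its ray and satisfies (0.2).*

P r o o f. Choose $\nu_-\in(0,\mu_-)$, $\nu_+\in(1,\mu_+)$ and $\kappa\in(\delta,1)$. Take

$$1=p_0<p_1<\dots<p_m=1+h,\qquad \pi_1'=\dots=\pi_m'=0.$$

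Choose the $\lambda_j$ so that, at $s=0$,

$$\bar r_1=\dots=\bar r_{m-2}=\nu_+,\qquad\bar r_{m-1}=-\nu_-.$$

Then $\bar r_0=\bar r_m=1$ and $\theta=1/(\nu_-\nu_+^{m-2})$. Fix $m$ so large that $\kappa/(1+\theta)>\delta$ and $\theta<1$.

We have $-1\le b_k<0$ for $0\le k<m$, and $b_m=\theta$. So the sign conditions of a cycle hold. For small $h$, (3.6) gives

$$\delta\sum_{k=0}^m|b_k(p_{k+1}-p_k)|\le\delta\big(h+\theta(2+h)\big)<\frac{2\kappa\theta}{1+\theta}=F_0-F_P.$$

Use $\pi_1,\dots,\pi_m$ to divide the decrease $F_0-F_P$ among the steps in proportion to $|b_k(p_{k+1}-p_k)|$. Then (A) holds at $s=0$, and hence for small $s>0$. Apply Lemma 4. The second inequality in (0.2) holds because $g_{k+1}^\top d_k=0$. □

We can now answer the question about (0.4). Call a variant of Algorithm 1 *globally convergent* if every infinite run, on every problem satisfying **H1** and **H2** in any dimension, has $\liminf\|g_k\|=0$.

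**Theorem 4.** *Let $0<\sigma<1$ and $\hat\sigma\ge0$. The values of $\sigma$ for which Algorithm 1 is globally convergent are given in the following table. The last column holds for every $\delta\in(0,\sigma)$.*

| Fallback | Exact line search (0.3) | Strong Wolfe steps (0.2) |
|---|---|---|
| $\beta^{DY}$ or $0$ | $\sigma\ge1/\sqrt2$ | none |
| $\beta^{HZ}$ or $\beta^{PRP+}$ | none | none |

P r o o f. Consider (0.3) with the DY or zero fallback. By Lemma 1, conditions (1.2) and (2.3) hold with $\mu_\pm=1/\sigma\pm1$. Since $\mu_-\mu_+=\sigma^{-2}-1$, Theorem 1 applies when $\sigma\ge1/\sqrt2$.

For the negative statements, note that multiplying $f$ by a positive constant preserves the PRP runs in Theorems 2 and 3. Fix $\nu<1/\sigma$. Since $\inf\|g_k\|>0$, a sufficiently large multiple makes (0.4) hold at every step with $|q_k|\le\nu$.

If $\sigma<1/\sqrt2$, take $\nu\in(\sqrt2,1/\sigma)$ and apply Theorem 2 with $\mu_\pm=\nu\pm1$. Then $|q_k|\le\nu$ at every step. The fallback is never used, so Algorithm 1 reproduces the nonconvergent run. The same argument with Theorem 3 and $\nu\in(1,1/\sigma)$ proves the last column.

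It remains to treat the HZ and PRP+ fallbacks under (0.3). Take $\nu\in(1,1/\sigma)$, and apply Theorem 2 with $\mu_-=\nu-1$ and $\mu_+>\max(1,1/\mu_-)$. If $r_k<0$, then $1<q_k\le\nu$, so the test holds after scaling. If $r_k\ge0$, both branches give PRP by Lemma 1. Again Algorithm 1 reproduces the run. □

## § 4. Conclusion

Assume a bounded level set, a Lipschitz gradient and global minimization along each ray. Then the test (0.4), with the DY or steepest descent fallback, guarantees convergence exactly when $\sigma\ge1/\sqrt2$. The reason is that $\beta_k^{PRP}$ can substantially exceed $\beta_k^{FR}$ only immediately after a negative parameter. The two steps together enlarge $D_k$ by a factor of at most $\sigma^{-2}-1$, up to small terms. Under the strong Wolfe conditions alone, no $\sigma<1$ gives a guarantee, so the convergence statement of [1] needs an additional hypothesis.

We have not minimized the dimension or the degree of the examples. It also remains open how accurately an inexact search must locate the global line minimum for Theorem 1 to stay valid.
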